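\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Inapproximability for Local Correlation Clustering:\\ A Factor of $3/2$ for Small and Large Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that on complete graphs, Correlation Clustering with the local $\ell_\infty$ objective is $\NP$-hard to approximate within any factor below $\tfrac32$. The previous bound was $\tfrac43$, due to Chatziafratis, Gupta and Lee (2020). It rests on a gap of a single mistake per vertex, so it does not exclude an algorithm of value $\OPT+1$. We exclude value $(\tfrac32-\eps)\OPT+n^{1-\eps}$ for every $\eps>0$, and we do the same for all sufficiently large $\ell_q$-norms. We also prove $\mathbf{APX}$-hardness for every $q>1$. These results assume only $\mathbf{P}\neq\NP$. Finally, a splicing theorem for pairs of clusterings shows that $\tfrac32$ is, asymptotically, the limit for local gadget reductions.
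\end{abstract}

\section{Introduction}

Many clustering tasks begin with nothing more than a judgement, for each pair of items, of whether the two are alike. \textit{Correlation Clustering} (CC), introduced by Bansal, Blum and Chawla~\cite{BBC04}, asks for the partition that best fits these judgements and lets the data determine the number of clusters. A partition that fits well in total may still fit a few items very badly. This has led to objectives that measure the fit item by item, and the present paper concerns how well they can be approximated.

\subsection{Local Objectives on Complete Graphs}

An instance is a complete graph $G$ on $n$ vertices in which every edge is positive or negative. Given a partition of the vertices into clusters, a \textit{mistake} is a positive edge between two clusters or a negative edge inside one. Let $N[v]$ consist of $v$ and its positive neighbours. If $v$ lies in the cluster $C$, the number of mistakes at $v$ is $|N[v]\sd C|$, where $\sd$ denotes symmetric difference. \textit{Local-CC}, proposed by Puleo and Milenkovic~\cite{PM16}, minimizes the $\ell_q$-norm of the vector of these $n$ numbers. The case $q=1$ is classical CC, which is $\mathbf{APX}$-hard~\cite{CGW05}. Unless another norm is named, we take $q=\infty$: the \textit{value} of a clustering is the largest number of mistakes at a vertex, and $\OPT$ is the least possible value.\footnote{This problem is often called Min Max CC. The same name is used for a different problem, due to Ahmadi, Khuller and Saha~\cite{AKS19}, in which the maximum is taken over clusters. We do not study that problem.}

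The first approximation ratio for local-CC on complete graphs was $48$~\cite{PM16}. It was lowered to $7$ by Charikar, Gupta and Schwartz~\cite{CGS17} and to $5$ by Kalhan, Makarychev and Zhou~\cite{KMZ19}. For $q=\infty$, Heidrich, Irmai and Andres~\cite{HIA24} obtained $4$, and Cao, Roche and Su~\cite{CRS25} obtained $3$.

On the negative side, exact optimization is $\NP$-hard~\cite{PM16}; see also~\cite{KU12} for a related editing problem. Hardness within $2-\eps$ is known when pairs may be left unlabelled~\cite{KMZ19}, but this does not apply to complete graphs. For those, Chatziafratis, Gupta and Lee~\cite{CGL20} proved that it is $\NP$-hard to tell $\OPT\le3$ from $\OPT\ge4$. Their factor of $\tfrac43$ is the best published bound that we know of, and it is the one quoted in the recent paper~\cite{RSDON26}.

A gap between $3$ and $4$ says little about instances with a large optimum. It is consistent with a polynomial time algorithm of value $\OPT+1$. Replacing every vertex by many copies need not preserve such a gap, because a clustering may divide the copies among several clusters. Our main result raises the factor and makes it robust to additive errors:

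\begin{theorem}\label{th:main}
For every $\eps>0$, it is $\NP$-hard to approximate the $\ell_\infty$ version of local-CC on complete graphs within a factor of $\tfrac32-\eps$, even if an additive error of $n^{1-\eps}$ is allowed as well. The same holds for the $\ell_q$ version for every $q\ge q_0(\eps)$.
\end{theorem}

A second and simpler reduction attains the factor $\tfrac32$ exactly, at value $2$. It also covers all the norms between $\ell_1$ and $\ell_\infty$:

\begin{theorem}\label{th:small}
On complete graphs it is $\NP$-hard to tell $\OPT\le2$ from $\OPT\ge3$, even if every vertex has exactly four positive edges. Moreover, there is an absolute constant $\gamma>0$ such that for every $1<q<\infty$, the $\ell_q$ version is $\NP$-hard to approximate within any factor below
\[
\rho_q=\Big(1+\gamma\big((\tfrac32)^q+(\tfrac12)^q-2\big)\Big)^{1/q}.
\]
Here $\rho_q>1$, and $\rho_q\to\tfrac32$ as $q\to\infty$.
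\end{theorem}

\subsection{Limits to Stronger Inapproximability}

We do not determine the best possible approximation ratio, and we do not revisit the Hierarchical Clustering result of~\cite{CGL20}. We do show that both parameters of Theorem~\ref{th:main} meet an obstacle.

The first obstacle concerns the factor. Suppose that two clusterings each have at most $\phi$ mistakes per vertex outside some faulty region, and that the two regions are far apart. Theorem~\ref{th:splice} splices them into one clustering with no more than about $\tfrac32\phi$ mistakes at every vertex. So for large $\phi$, a long chain of gadgets cannot transmit a truth value against clusterings that are allowed a factor above $\tfrac32$.

The second obstacle concerns the additive term. Standard sampling gives a $(1+\eps)$-approximation in time $2^{n^{o(1)}}$ when $\OPT\ge n^{1-o(1)}$ (Theorem~\ref{th:scheme}). Hence $n^{1-\eps}$ cannot be replaced by $n^{1-o(1)}$ unless $\NP$ has randomized algorithms running in time $2^{n^{o(1)}}$.

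\section{Inapproximability with Additive Error}\label{sec:large}

Theorem~\ref{th:main} will follow from the gap statement below.

\begin{theorem}\label{th:gap}
For every $\eps\in(0,1)$ there are $\phi_0$ and $\gamma>0$ such that, for every integer $\phi\ge\phi_0$, it is $\NP$-hard to distinguish the following two cases of local-CC on complete graphs:
\begin{itemize}
\item YES case: Some clustering has at most $\phi$ mistakes at every vertex.
\item NO case: In every clustering, at least $\gamma n$ vertices have more than $(\tfrac32-\eps)\phi$ mistakes.
\end{itemize}
The problem is also $\NP$-hard when $\phi$ is part of the input and $\phi\ge n^{1-\eps}$.
\end{theorem}

\noindent We reduce from {\sc Label Cover} using two gadgets. In a \textit{grid}, the rows and the columns are candidate clusters that compete for the same points. A \textit{test} is a vertex which demands that one of two given candidates be close to an actual cluster. To serve all its rows and columns at once, a grid would have to give some of them at most half of their points. This half is the source of the factor $\tfrac32$.

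The labelling of the rows and columns, and the minimal set argument that decodes it, are adapted from the proof by Austrin, Guruswami and H{\aa}stad that $(2+\eps)$-SAT is $\NP$-hard~\cite{AGH17}.

\paragraph{Label Cover:} An instance consists of a graph $(X,E)$ without loops or isolated vertices, an alphabet $\Sigma$, and a set of allowed label pairs for each edge. The elements of $X$ are called \textit{variables}. A labelling $\sigma:X\to\Sigma$ satisfies an edge if it gives the endpoints an allowed pair. The next lemma is the standard consequence of the PCP theorem~\cite{AS98,ALMSS98} and parallel repetition~\cite{Raz98}, applied to 3SAT with five occurrences per variable~\cite{Fei98}.

\begin{lemma}\label{lem:lc}
For every $\delta>0$ there are an alphabet $\Sigma$ and an integer $d$ such that, for {\sc Label Cover} instances over $\Sigma$ of maximum degree at most $d$, it is $\NP$-hard to distinguish:
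\begin{itemize}
\item YES case: Some labelling satisfies every edge.
\item NO case: Every labelling satisfies at most a $\delta$ fraction of the edges.
\end{itemize}
\end{lemma}

Fix an integer $k\ge2$ and take $\delta=1/(2k^2)$. We may assume $|\Sigma|\ge k$, by adding labels that occur in no allowed pair.

A \textit{statement} is a pair $(x,S)$ with $x\in X$ and $S\subseteq\Sigma$. It is \textit{true} under $\sigma$ if $\sigma(x)\in S$. Two statements $(x,S)$ and $(y,T)$ \textit{clash} if
\begin{itemize}
\item $x=y$ and $S\cap T=\emptyset$, or
\item some edge joins $x$ and $y$ and cannot be satisfied by labelling $x$ from $S$ and $y$ from $T$.
\end{itemize}
If $\sigma$ satisfies every edge, then two statements that are true under $\sigma$ never clash.

A \textit{template} of the variable $x$ is a triple $(x,S,I)$ with $I\subseteq S\subseteq\Sigma$ and $|I|=k$. Two templates are \textit{close} if their variables are equal or adjacent. Each template is close to at most $B=(d+1)3^{|\Sigma|}$ templates, itself included.

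\paragraph{Constructing Grids and Tests:} Let $s\ge1$ be an integer, which sets the scale of the instance, and put
\[
M=4k^3B+1,\qquad w=2kMB,\qquad m=kws.
\]
Note that $B$, $M$ and $w$ depend only on $k$.

A \textit{grid} is a $k\times k$ array of disjoint cells, each containing $m/k=ws$ vertices that we call \textit{points}. Its $k$ rows and $k$ columns, viewed as sets of points, are its \textit{lines}. A line has $m$ points and the whole grid has $km$. For every template $(x,S,I)$, with $I=\{a_1,\dots,a_k\}$, we create $M$ new grids. In each of them,
\[
\text{every row carries the statement }(x,\Sigma\setminus S),\qquad
\text{column $j$ carries the statement }(x,S\setminus\{a_j\}).
\]

Now take any two lines $L,L'$ that belong to grids of different templates and carry clashing statements. These lines are disjoint. We create a \textit{group} of $s$ new vertices, called \textit{tests}, and we say that they are \textit{attached} to $L$ and $L'$. Each of these tests is joined by positive edges to all $2m$ points of $L\cup L'$.

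All remaining pairs are negative, including all pairs of points and all pairs of tests. This defines the complete instance $G$.

Lines with clashing statements come from close templates. So at most $2kMB=w$ groups are attached to any line, and therefore
\begin{equation}\label{eq:tests}
\text{at most $m/k$ tests are attached to any line.}
\end{equation}
There are at most $BM|X|$ grids, so the number of vertices satisfies
\begin{equation}\label{eq:size}
n\le cs|X|,\qquad\text{where } c=BM(k^2+2k)w.
\end{equation}
In a given clustering, call a test \textit{heavy} if it has more than $(\tfrac32-\tfrac2k)m$ mistakes.

\begin{lemma}\label{lem:main}
In the YES case of Lemma~\ref{lem:lc}, $G$ has a clustering of value at most $(1+\tfrac2k)m$. In the NO case, every clustering of $G$ has at least $n/(8cd)$ heavy tests.
\end{lemma}

\noindent The NO case rests on three facts about an arbitrary clustering of $G$, which we establish first.

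\begin{definition}
The \emph{trace} of a cluster is the set of points in it. A line $L$ is \emph{realized} if some trace $D$ has $|D\sd L|<m/2$. Two distinct grids are \emph{tangled} if some trace of size at most $4m$ has at least $m/k$ points in each of them.
\end{definition}

\begin{lemma}\label{lem:grid}
Every grid has a line that is not realized.
\end{lemma}

\begin{proof}
Two distinct lines $L,L'$ of a grid share at most one cell, so $|L\sd L'|\ge2m-2m/k\ge m$. By the triangle inequality, no trace realizes both. A trace that realizes a line contains more than $m/2$ points of that line. If all $2k$ lines were realized, then $2k$ disjoint traces would together contain more than $km$ points of the grid. But the grid has only $km$ points.
\end{proof}

\begin{lemma}\label{lem:test}
Suppose that some test attached to $L$ and $L'$ is not heavy. Then $L$ is realized, or $L'$ is realized, or the grids of $L$ and $L'$ are tangled.
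\end{lemma}

\begin{proof}
Let $D$ be the trace of the cluster of this test. Counting only its mistakes on edges to points, and using $L\cap L'=\emptyset$, we get
\[
\big(\tfrac32-\tfrac2k\big)m\ \ge\ |D\sd(L\cup L')|\ =\ |D\sd L|+m-2|D\cap L'|.
\]
Assume that neither line is realized. Then $|D\sd L|\ge m/2$, and so $|D\cap L'|\ge m/k$. Exchanging the two lines gives $|D\cap L|\ge m/k$. Finally,
\[
|D|\le|L\cup L'|+|D\sd(L\cup L')|\le4m.
\]
Hence the two grids are tangled.
\end{proof}

The third outcome corresponds to a test that takes a share of both its lines. We made $M$ grids for each template in order to avoid it.

\begin{lemma}\label{lem:untangle}
One can select one grid of each template so that the selected grids of any two distinct close templates are not tangled.
\end{lemma}

\begin{proof}
Traces are disjoint, so at most $k^2$ of them have $m/k$ or more points in a given grid. A trace of size at most $4m$ has $m/k$ or more points in at most $4k$ grids. Thus every grid is tangled with at most $4k^3$ others.

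Now go through the templates in any order. The grids already selected for close templates rule out at most $4k^3B<M$ grids of the current template, so one of its grids can be selected.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
\textbf{YES case:} Let $\sigma$ satisfy every edge. Call a line \textit{active} if its statement is false under $\sigma$. We give each active line $L$ a set of points $D_L\subseteq L$. In a grid of the template $(x,S,I)$ there are two possibilities:
\begin{itemize}
\item $\sigma(x)\notin S$: All columns are active and no row is. Put $D_L=L$ for every column $L$.
\item $\sigma(x)\in S$: All rows are active. Column $j$ is active only if $a_j=\sigma(x)$, so at most one column is active. That column, if it exists, receives all of its points. Every row receives its remaining points.
\end{itemize}
The sets $D_L$ partition the points, and $|L\setminus D_L|\le m/k$ for every active line $L$.

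The two lines of a test carry clashing statements, so at least one of them is active. Assign the test to such a line. For each active line $L$, form a cluster from $D_L$ and the tests assigned to $L$.

Consider a test attached to $L,L'$ and assigned to $L$. Its mistakes are the edges to the $m$ points of $L'$, to the points of $L\setminus D_L$, and to the other tests of its cluster. By~\eqref{eq:tests} there are at most $m+2m/k$ of these.

Next consider a point of $D_L$. Every test in its cluster is a positive neighbour of it, so fewer than $m$ of its negative edges are mistakes. It lies on two lines, so by~\eqref{eq:tests} it has at most $2m/k$ positive edges. It too has at most $m+2m/k$ mistakes.

\medskip
\textbf{NO case:} Fix any clustering. Select grids as in Lemma~\ref{lem:untangle}. In each selected grid, use Lemma~\ref{lem:grid} to pick a line that is not realized. We call the statement of this line the \textit{choice} of the template.

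Say that a variable $x$ is \textit{spoiled} if some group attached to a line in a grid of $x$ consists entirely of heavy tests. We claim that
\begin{equation}\label{eq:noclash}
\text{the choices of two distinct templates of unspoiled variables do not clash.}\tag{*}
\end{equation}
Indeed, if they clashed, the templates would be close and a group would be attached to the two picked lines. This group would contain a test that is not heavy. But neither line is realized and their grids are not tangled, contrary to Lemma~\ref{lem:test}.

Let $x$ be unspoiled. Let $\mathcal F_x$ consist of $\Sigma$ and all sets $S$ such that $(x,S)$ is the choice of some template. Let $S_x$ be a smallest member of $\mathcal F_x$. We show that $|S_x|<k$. If not, there is a template $\tau=(x,S_x,I)$, and each possibility for its choice is contradictory:
\begin{itemize}
\item The choice comes from a column. Then $S_x\setminus\{a\}\in\mathcal F_x$ for some $a\in I$, and this set is smaller than $S_x$.
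\item The choice comes from a row and $S_x=\Sigma$. Then $\emptyset\in\mathcal F_x$, which is again smaller than $S_x$.
\item The choice comes from a row and $S_x\neq\Sigma$. Then $\tau$ chooses $(x,\Sigma\setminus S_x)$, while some other template chooses $(x,S_x)$. These statements clash, contrary to~\eqref{eq:noclash}.
\end{itemize}
So $|S_x|<k\le|\Sigma|$. In particular $S_x\ne\Sigma$, and $(x,S_x)$ is the choice of some template.

Label every unspoiled $x$ having $S_x\neq\emptyset$ with an independent uniform element of $S_x$, and label the other variables arbitrarily. If an edge joins two unspoiled variables $x$ and $y$, then by~\eqref{eq:noclash} it has an allowed pair in $S_x\times S_y$. It is therefore satisfied with probability at least $1/k^2$. Since $\delta=1/(2k^2)$, at most half of the edges join two unspoiled variables.

It follows that there are at least $|E|/(2d)\ge|X|/(4d)$ spoiled variables. A group spoils at most two variables, so at least $|X|/(8d)$ groups consist entirely of heavy tests. By~\eqref{eq:size}, the number of heavy tests is at least $s|X|/(8d)\ge n/(8cd)$.
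\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
Take $k=\lceil8/\eps\rceil$, $\phi_0=k(k+2)w$ and $\gamma=1/(8cd)$. Given $\phi\ge\phi_0$, build $G$ with
\[
s=\Big\lfloor\frac{\phi}{(k+2)w}\Big\rfloor\ge k.
\]
This takes time polynomial in $|X|$ and $\phi$. In the YES case, Lemma~\ref{lem:main} gives value at most $(k+2)ws\le\phi$. For the NO case, note that
\[
\phi\le(k+2)w(s+1)\le(k+2)\big(1+\tfrac1k\big)ws\le(k+4)ws.
\]
So the number of mistakes at a heavy test exceeds
\[
\big(\tfrac{3k}2-2\big)ws\ \ge\ \frac{3k/2-2}{k+4}\,\phi\ =\ \Big(\frac32-\frac8{k+4}\Big)\phi\ \ge\ \big(\tfrac32-\eps\big)\phi,
\]
and Lemma~\ref{lem:main} provides at least $\gamma n$ heavy tests.

For the last assertion, take $\phi=(c|X|)^{\lceil1/\eps\rceil}$. This is polynomial in $|X|$ and at least $\phi_0$. By~\eqref{eq:size} we have $n\le c|X|\phi\le\phi^{1+\eps}$, and hence $\phi\ge n^{1-\eps}$.
\end{proof}

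\begin{proof}[Proof of Theorem~\ref{th:main}]
We may assume $\eps\le\tfrac12$. Apply Theorem~\ref{th:gap} with $\eps/3$ in place of $\eps$ and with $\phi\ge n^{1-\eps/3}$. Instances of bounded size can be solved directly, so we may assume $n^{1-\eps}\le\eps\phi/4$. Choose $q_0\ge1$ such that $\gamma^{1/q_0}(\tfrac32-\tfrac\eps3)\ge\tfrac32-\tfrac\eps2$. Let $q_0\le q\le\infty$, where $1/\infty=0$.

In the YES case the optimal $\ell_q$-norm is at most $\phi n^{1/q}$. An algorithm with factor $\tfrac32-\eps$ and additive error $n^{1-\eps}$ would then return a clustering of norm at most $(\tfrac32-\tfrac{3\eps}4)\phi n^{1/q}$. In the NO case every clustering has norm at least
\[
(\gamma n)^{1/q}\big(\tfrac32-\tfrac\eps3\big)\phi\ \ge\ \big(\tfrac32-\tfrac\eps2\big)\phi n^{1/q}.
\]
So the algorithm would distinguish the two cases.
\end{proof}

\section{Inapproximability at Value Two and for Every Norm}

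Here we derive Theorem~\ref{th:small} from the following gap statement.

\begin{theorem}\label{th:gap2}
There is a constant $\gamma>0$ such that it is $\NP$-hard to distinguish the following two cases, for complete instances whose positive edges form a $4$-regular graph:
\begin{itemize}
\item YES case: Some clustering has exactly $2$ mistakes at every vertex.
\item NO case: In every clustering, the average number of mistakes per vertex is at least $2$, and at least $\gamma n$ vertices have $3$ or more mistakes.
\end{itemize}
\end{theorem}

\noindent The gadgets are those that van Rooij, van Kooten Niekerk and Bodlaender~\cite{RKB13} used for partitioning $4$-regular graphs into triangles. That problem is also the starting point of the $\NP$-hardness proof in~\cite{PM16}. What we add is an analysis of arbitrary clusterings of the resulting graph.

\paragraph{Systems of Equations:} We use a theorem of Petrank~\cite{Pet94} on {\sc 3-Dimensional Matching}. The input consists of three disjoint sets of $t$ elements and a family of triples, each having one element from each set, such that every element lies in at most three triples. For some constant $\gamma_0>0$, it is $\NP$-hard to distinguish families with $t$ disjoint triples from families with at most $(1-\gamma_0)t$ disjoint triples.

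A \textit{cubic system} is a set of equations $x+y+z=1$ over the integers, in variables that take values in $\{0,1\}$. Each equation must have three distinct variables, and each variable must occur in exactly three equations.

\begin{lemma}\label{lem:cubic}
It is $\NP$-hard to distinguish satisfiable cubic systems from those in which every assignment violates at least a $\gamma_0/120$ fraction of the equations.
\end{lemma}

\begin{proof}
Introduce a variable for each triple. For each element, require the variables of its triples to sum to $1$. Pad every equation to three variables, using a new dummy variable for each empty place. The number of dummies is at most $9t$ and is divisible by $3$, so we can divide them into sets of three. For each such set $\{f_1,f_2,f_3\}$, add a new variable $g$ and the equations
\[
f_1+f_2+g=1,\qquad f_2+f_3+g=1,\qquad f_1+f_3+g=1.
\]
Their only solution is $f_1=f_2=f_3=0$, $g=1$. We obtain a cubic system with at most $12t$ equations, and it is satisfiable if there are $t$ disjoint triples.

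Suppose that an assignment violates $b$ equations, and select the triples whose variable is $1$. Mark an element if its equation is violated or contains a dummy of value $1$. A set of dummies that are not all $0$ has a violated equation of its own, so at most $3b$ elements are marked. Each unmarked element lies in exactly one selected triple.

Discard the at most $9b$ selected triples that contain a marked element. The remaining ones are disjoint and miss at most $3b+27b$ elements, so there are at least $t-10b$ of them. If the family has at most $(1-\gamma_0)t$ disjoint triples, this gives $b\ge\gamma_0t/10$.
\end{proof}

\paragraph{Constructing Books and Triangles:} For each equation of a cubic system we create a \textit{book} of five vertices. It has two \textit{spine} vertices and three \textit{pages}, one page for each variable of the equation. Positive edges join the spine vertices to each other and to the three pages. The three pages of a variable lie in different books, and we join them to one another by positive edges. All other edges are negative.

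The positive graph is $4$-regular. By a \textit{triangle} we mean a triangle of this graph. Every triangle consists either of the three pages of a variable or of a spine together with one page of its book.

\begin{lemma}\label{lem:cluster}
In every cluster $C$, the average number of mistakes per vertex is at least $2$. If $C$ is not a triangle, then at least $|C|/7$ of its vertices have $3$ or more mistakes.
\end{lemma}

\begin{proof}
We first show that every nonempty set of at most $7$ vertices contains a vertex with at most two positive neighbours in the set. Suppose that every vertex of a nonempty set $W$ has at least three positive neighbours in $W$. A page has only two positive neighbours other than its spine, so every book that meets $W$ has a spine vertex in $W$. All positive neighbours of that vertex lie in its book. Thus $W$ has at least four vertices of the book, including a page. This page has a positive neighbour in $W$ that belongs to another book. So $W$ meets two books, and $|W|\ge8$.

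Now let $p=|C|$. A vertex with $a$ positive neighbours in $C$ has
\[
(4-a)+(p-1-a)=p+3-2a
\]
mistakes. There are three cases:
\begin{itemize}
\item $p=1$: The only vertex has $4$ mistakes.
\item $2\le p\le7$: Repeatedly deleting a vertex with at most two positive neighbours, until two vertices remain, shows that $C$ contains at most $2p-3$ positive edges. The numbers of mistakes at its vertices therefore sum to at least
\[
p(p+3)-4(2p-3)=2p+(p-3)(p-4)\ge2p.
\]
It remains to find one vertex with at least $3$ mistakes when $C$ is not a triangle. If $p\le3$, some vertex has $a\le1$, and so has at least $p+1\ge3$ mistakes. If $p\ge4$, some vertex has $a\le2$, and so has at least $p-1\ge3$ mistakes.
\item $p\ge8$: Every vertex has at least $p-5\ge3$ mistakes.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap2}]
We apply the construction to the systems of Lemma~\ref{lem:cubic}.

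\textbf{YES case:} Take a solution of the system. For each variable of value $0$, make its three pages a cluster. For each equation, make a cluster of its spine and the page of its unique variable of value $1$. This partitions the vertices into triangles, so every vertex has exactly $2$ mistakes.

\textbf{NO case:} Given a clustering, set a variable to $0$ if its three pages form a cluster, and to $1$ otherwise. Suppose that all five vertices of a book lie in clusters that are triangles. Then the spine is clustered with exactly one page, whose variable has value $1$. The other two pages lie in the triangles of their variables, which have value $0$. So the equation of this book is satisfied.

There are $n/5$ books, and at least a $\gamma_0/120$ fraction of their equations are violated. Hence at least $\gamma_0n/600$ vertices lie in clusters that are not triangles. Lemma~\ref{lem:cluster} now gives both assertions, with $\gamma=\gamma_0/4200$.
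\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:small}]
The first assertion is contained in Theorem~\ref{th:gap2}. Let $1<q<\infty$, and let $\lambda(x)=2^q+(2^q-1)(x-2)$ be the affine function that agrees with $x^q$ at $x=1$ and $x=2$. By convexity, $x^q-\lambda(x)$ is nonnegative at every integer $x\ge0$, and it is at least $3^q-2^{q+1}+1$ for $x\ge3$.

Write $x_v$ for the number of mistakes at $v$. In the NO case, $\sum_v\lambda(x_v)\ge2^qn$, because $\lambda$ is increasing and the $x_v$ have average at least $2$. Therefore every clustering satisfies
\[
\sum_v x_v^q\ \ge\ 2^qn+\gamma n\,(3^q-2^{q+1}+1)\ =\ \rho_q^{\,q}\cdot2^qn.
\]
In the YES case some clustering has $\sum_v x_v^q=2^qn$. Strict convexity gives $(\tfrac32)^q+(\tfrac12)^q>2$, so $\rho_q>1$. The limit $\rho_q\to\tfrac32$ is immediate from the formula.
\end{proof}

\section{Limits to Inapproximability for Local Correlation Clustering}

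We begin with the obstacle to a larger factor. Fix a complete instance and an integer $\phi\ge1$.

\begin{definition}
A cluster $C$ is \emph{faulty} if $|N[v]\sd C|>\phi$ for some $v\in C$. The \emph{overlap graph} of two clusterings $\mathcal P$ and $\mathcal Q$ is the bipartite graph with sides $\mathcal P$ and $\mathcal Q$ in which intersecting clusters are adjacent. A cluster that belongs to both clusterings appears once on each side.
\end{definition}

\begin{theorem}\label{th:splice}
Let $r\ge2$. Suppose that in the overlap graph, every faulty cluster of $\mathcal P$ is at distance at least $r+2$ from every faulty cluster of $\mathcal Q$. Then
\[
\OPT\ \le\ \phi+\Big\lceil\frac{r+1}{r-1}\cdot\frac\phi2\Big\rceil.
\]
\end{theorem}

\begin{proof}
For a node $C$ of the overlap graph, let $h(C)\in[0,\infty]$ be its distance from the set of faulty clusters of $\mathcal P$, and put
\[
t(C)=\min\Big\{1,\max\Big\{0,\frac{h(C)-1}{r}\Big\}\Big\}.
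\]
Let $z(C)=1-t(C)$ for $C\in\mathcal P$, and $z(C)=t(C)$ for $C\in\mathcal Q$. Adjacent clusters $C,C'$ then satisfy
\begin{equation}\label{eq:z}
1-\tfrac1r\ \le\ z(C)+z(C')\ \le\ 1+\tfrac1r.
\end{equation}
By the distance assumption, every neighbour of a faulty cluster is non-faulty and has $z=0$.

Put $\theta=(1+\tfrac1r)\phi/2$. For adjacent clusters $C$ and $C'$, draw an arc $C\to C'$ if $C$ is non-faulty and $z(C)\,|C\setminus C'|\le\theta$. We claim that every adjacent pair receives at least one arc. If one of the two is faulty, the other has an arc to it. Otherwise, any $v\in C\cap C'$ shows that $|C\sd C'|\le|N[v]\sd C|+|N[v]\sd C'|\le2\phi$. Two applications of the AM--GM inequality then give
\[
z(C)\,|C\setminus C'|\cdot z(C')\,|C'\setminus C|\ \le\ \Big(\frac{1+1/r}{2}\Big)^2\phi^2\ =\ \theta^2,
\]
which proves the claim.

Richardson's theorem~\cite{Ric53} states that a finite digraph without odd directed cycles has a \textit{kernel}: a set $K$ of nodes, with no arc between two of them, such that every node outside $K$ has an arc into $K$. Our digraph is bipartite, so it has a kernel $K$. We \textit{keep} the clusters outside $K$. They have outgoing arcs, so they are non-faulty. The two clusters that contain a given vertex are joined by an arc, so at least one of them is kept. Call the vertex \textit{contested} if both are kept.

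If a contested vertex lies in the kept clusters $C$ and $C''$, charge a fraction $z(C)/(z(C)+z(C''))$ of it to $C$ and the rest to $C''$. A kept cluster $C$ has an arc to some $C'\in K$, and no vertex of $C\cap C'$ is contested. By~\eqref{eq:z}, the total charge to $C$ is at most
\[
\frac{z(C)\,|C\setminus C'|}{1-1/r}\ \le\ \frac{\theta}{1-1/r}\ =\ \frac{r+1}{r-1}\cdot\frac\phi2\ =:\ \beta.
\]
By the integrality of network flows, we can instead charge each contested vertex wholly to one of its two clusters, so that no cluster is charged more than $\lceil\beta\rceil$ vertices. Remove each contested vertex from the cluster to which it is charged. The kept clusters now partition the vertices. Each was non-faulty and has lost at most $\lceil\beta\rceil$ vertices, so the value is at most $\phi+\lceil\beta\rceil$.
\end{proof}

\begin{remark}
Consider a reduction from satisfiability that replaces variables and clauses by gadgets. Suppose that every assignment yields a clustering in which each cluster stays within a bounded neighbourhood in the formula, and faulty clusters occur only within bounded distance of violated clauses. Apply it to the unsatisfiable formula
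\[
x_1\wedge(x_1\to x_2)\wedge\dots\wedge(x_{N-1}\to x_N)\wedge\neg x_N.
\]
The all-false assignment violates only the first clause, and the all-true assignment violates only the last. For fixed $\phi$ and large $N$, Theorem~\ref{th:splice} gives $\OPT\le\tfrac32\phi+1$. So the gap of such a reduction is at most $\tfrac32+\tfrac1\phi$. This argument does not cover reductions that start from a gap problem, and it leaves room for a larger factor at small values of $\phi$.
\end{remark}

We turn to the additive term. The next result is an application of the exhaustive sampling method of Arora, Karger and Karpinski~\cite{AKK99}.

\begin{theorem}\label{th:scheme}
There is an absolute constant $A$ with the following property. Given a complete instance, $\eps\in(0,1]$, and an integer $\phi\le n$ with $\phi\ge\max\{\OPT,A\eps^{-2}\ln n\}$, a randomized algorithm finds with high probability a clustering of value at most $(1+3\eps)\phi$, in time
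\[
\big(1+n/(\eps\phi)\big)^{O(\eps^{-2}(n/\phi)\log n)}.
\]
For fixed $\eps$, this is polynomial if $\phi=\Omega(n)$, and it is $2^{n^{o(1)}}$ if $\phi\ge n^{1-o(1)}$.
\end{theorem}

\begin{proof}
Let $C_1,\dots,C_h$ be the clusters of size more than $\eps\phi$ in an optimal clustering, so that $h\le n/(\eps\phi)$. A vertex outside these clusters has at most $(1+\eps)\phi$ positive edges.

Form a sample $Z$ by taking each vertex independently with probability $p=A\eps^{-2}(\ln n)/\phi$. For $1\le i\le h$, call the pair $(v,i)$ \textit{allowed} if $|(N[v]\sd C_i)\cap Z|\le(1+\eps)p\phi$. Call $(v,0)$ allowed if $v$ has at most $(1+\eps)\phi$ positive edges. For large $A$, Chernoff bounds show that the following hold with high probability:
\begin{itemize}
\item $|Z|\le2pn$;
\item every pair $(v,i)$ with $v\in C_i$ is allowed;
\item every allowed pair $(v,i)$ with $i\ge1$ satisfies $|N[v]\sd C_i|\le(1+2\eps)\phi$.
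\end{itemize}
The algorithm stops if the first condition fails. Otherwise it tries every value of $h$ and every choice of the sets $C_i\cap Z$, which accounts for the running time.

The correct guess determines the allowed pairs. Consider the linear program with variables $x_{v,i}\ge0$, equal to zero unless $(v,i)$ is allowed, and with constraints $\sum_{i=0}^h x_{v,i}=1$ for all $v$ and
\[
\sum_{u\in N[v]}(1-x_{u,i})+\sum_{u\notin N[v]}x_{u,i}\ \le\ (1+2\eps)\phi
\qquad\text{for all allowed $(v,i)$ with $i\ge1$.}
\]
The optimal clustering shows that it is feasible. Solve it, and give each vertex $v$ the label $i$ with probability $x_{v,i}$, independently. Vertices with label $0$ become singletons, and those with label $i\ge1$ form a cluster $C_i'$.

For each allowed pair with $i\ge1$, the quantity $|N[v]\sd C_i'|$ is a sum of independent indicators with mean at most $(1+2\eps)\phi$. With high probability, all these quantities are at most $(1+3\eps)\phi$. Every vertex receives an allowed label, so the clustering has value at most $(1+3\eps)\phi$. The algorithm returns the best clustering over all guesses.
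\end{proof}

\end{document}
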